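# A STABLE LIMIT FOR THE UNTRUNCATED KERNEL ESTIMATE OF SLICED INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

Zhu and Fang estimated $\operatorname{Cov}(E(Z|Y))$ with a fourth-order kernel, bounding the denominator from below as a technical precaution. We determine what happens without that bound, for polynomial kernels, bandwidths $n^{-1+\eta}\le h\le n^{-1/8-\eta}$, and smooth models with a positive response density and regular tails. Let $N$ be the expected number of responses at which the density is at most $1/(nh)$. For a class of kernels including the fourth-order Epanechnikov and biweight kernels, the error is the sum of an asymptotically normal matrix of order $n^{-1/2}$ and an asymptotically independent $\frac12$-stable matrix of order $N^2/n$. With these kernels and normal data, the estimate is root $n$ asymptotically normal if and only if $nh^4\log^2n\to\infty$. For a general polynomial kernel, the power of $N$ in the error is computed from the critical points of the kernel.

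## 1. Introduction

When a kernel smoother is plugged into a statistic that should converge at rate $\sqrt n$, two devices are often used together:

1. a kernel of order higher than two, to remove bias;
2. a positive lower bound on the estimated density, to keep denominators away from zero.

The second is usually treated as a convenience for the proofs. A kernel of higher order takes negative values, however, so a denominator can vanish by cancellation, even when it includes the weight of the observation at which it is evaluated. We study the effect of this on sliced inverse regression (SIR).

Li (1991) proposed SIR for the model $Y=F(\beta_1^{\mathsf T}Z,\dots,\beta_k^{\mathsf T}Z,e)$, where $Z$ is a standardized $d$-vector and $e$ is an independent error. The directions are estimated through the leading eigenvectors of $\Lambda=\operatorname{Cov}(E(Z|Y))$, and $k$ through the sum of the smallest eigenvalues. Hsing and Carroll (1992) treated the estimate of $\Lambda$ based on slices of two points.

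Zhu and Fang (1996) used a fourth-order kernel instead, and replaced the density estimate $\hat f$ by $\max\{\hat f,b\}$. Their bandwidths are $h\sim n^{-c_1}$ with $1/8<c_1<1/4$, and their main conclusion is that the limit law depends on neither the kernel nor the bandwidth. Loubes, Marteau and Solís (2020) obtained risk bounds for a leave-one-out version, keeping the truncation and assuming a density bounded away from zero. Other constructions, for compactly supported variables, are given by Da Veiga, Loubes and Solís (2017) and Da Veiga et al. (2023).

Small denominators are known to cause heavy tails elsewhere. Seifert and Gasser (1996) showed that local polynomial estimates can have infinite variance. Ma and Wang (2020) obtained stable limits for inverse probability weighting when the true weights have a regularly varying law near zero. In our problem the small values come from cancellation among the estimated weights. I know of no earlier limit theorem for this effect.

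The mechanism is as follows. About $N$ observations lie so far out that they have only a few neighbors. The smallest of their denominators is typically of order $1/N$, so one fitted value is of order $N$ and contributes $N^2/n$ to the estimate. Under the conditions of Section 2, this has three consequences.

- For the usual fourth-order polynomial kernels, the estimate is root $n$ asymptotically normal exactly when $N=o(n^{1/4})$, and consistent exactly when $N=o(n^{1/2})$. For normal data, truncation is therefore unnecessary throughout the bandwidth range of Zhu and Fang, and their exponent $1/4$ is the point at which the untruncated estimate breaks down.
- For the same kernels, whenever the estimate is consistent, the normalized sum of the null eigenvalues converges to a multiple of the *reciprocal* of a $\chi^2_1$ variable.
- The choice of kernel matters. There is a fourth-order polynomial kernel for which the estimate is root $n$ consistent at none of the bandwidths considered.

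Section 2 states the results, Section 3 collects the lemmas, and Sections 4 to 6 contain the proofs.

## 2. Main results

Let $(Z_j,Y_j)$, $j=1,\dots,n$, be independent copies of $(Z,Y)$, with $EZ=0$. Let $f$ be the density of $Y$, and put $R(y)=E(Z|Y=y)$ and $\varepsilon=Z-R(Y)$. The untruncated estimate is

$$\Lambda_n=\frac1n\sum_{i=1}^n\hat R(Y_i)\hat R(Y_i)^{\mathsf T},\qquad \hat R(y)=\frac{\sum_jZ_jK((y-Y_j)/h)}{\sum_jK((y-Y_j)/h)}.\tag{2.1}$$

Define
$$G(t)=P\{f(Y)\le t\},\qquad N=nG(1/(nh)),$$
$$\xi=ZR(Y)^{\mathsf T}+R(Y)Z^{\mathsf T}-R(Y)R(Y)^{\mathsf T}-\Lambda .$$
Let $H$ be a centered normal matrix with the same covariances as $\xi$.

The kernel will be a polynomial on $[-1,1]$. For $v\in[-1,1]$, let $r(v)\ge1$ be the order of the first derivative of this polynomial that does not vanish at $v$. For $u\in[-1,1]^m$, put
$$W_m(u)=K(0)+K(u_1)+\dots+K(u_m),$$
which is the denominator at an observation with $m$ neighbors. Define
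$$\alpha_0=\min\Big\{\sum_{j=1}^m\frac1{r(u_j)}:\ m\ge1,\ W_m(u)=0\Big\},\qquad \alpha=\min\{1,\alpha_0\}.\tag{2.2}$$
The set is nonempty because $K$ takes negative values. Exponents of this form are familiar from the theory of oscillatory integrals [Varchenko (1976)].

Let $\Omega_m$ be the set of $u\in(-1,1)^m$ with $K'(u_j)\ne0$ for all $j$. Let $\sigma_m$ be surface measure on $\Omega_m\cap\{W_m=0\}$, multiplied by $2^{-m}|\nabla W_m|^{-1}$. With $\rho$ and $Q$ as in conditions 2 and 3 below, and $e_0,e_1,\dots$ independent with law $Q$, set
$$V(u)=K(0)e_0+\sum_{j=1}^mK(u_j)e_j,\qquad \nu(\cdot)=2^{1-\rho}\rho\sum_{m\ge1}\frac{\Gamma(m+\rho)}{m!}\int P\{V(u)\in\cdot\}\,\sigma_m(du).$$
Finally, let $T=\sum_lt_l^{-2}v_lv_l^{\mathsf T}$, where $(t_l,v_l)$ is a Poisson process on $(0,\infty)\times\mathbb R^d$ with intensity $dt\,\nu(dv)$. For positive semidefinite $\Theta$,
$$Ee^{-\operatorname{tr}\Theta T}=e^{-\Psi(\Theta)},\qquad \Psi(\Theta)=\sqrt\pi\int(v^{\mathsf T}\Theta v)^{1/2}\,\nu(dv).\tag{2.3}$$
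Thus $T$ is stable of index $\frac12$, and $\operatorname{tr}\Theta T$ has the law of $\Psi(\Theta)^2/(2\chi_1^2)$. We shall see that $0<\Psi(I)<\infty$ under conditions 1 to 6.

The conditions are listed in Remark 2.1, after the theorems.

**THEOREM 2.1.** *Under conditions 1 to 6,*
$$\Lambda_n-\Lambda=\frac1{\sqrt n}H_n+\frac{N^2}{n}T_n,\qquad (H_n,T_n)\Rightarrow(H,T),\tag{2.4}$$
*with $H$ and $T$ independent. Consequently:*

(i) *if $N^2/\sqrt n\to\tau\in[0,\infty)$, then $\sqrt n(\Lambda_n-\Lambda)\Rightarrow H+\tau T$;*

(ii) *if $N^2/\sqrt n\to\infty$, then $nN^{-2}(\Lambda_n-\Lambda)\Rightarrow T$;*

(iii) *$\sqrt n(\Lambda_n-\Lambda)$ has a normal limit if and only if $N=o(n^{1/4})$, and $\Lambda_n$ is consistent if and only if $N=o(n^{1/2})$.*

Let $\lambda_1\ge\dots\ge\lambda_d$ and $\gamma_1,\dots,\gamma_d$ be the eigenvalues and orthonormal eigenvectors of $\Lambda$. Let $\hat\lambda_i$ and $\hat\gamma_i$ be those of $\Lambda_n$, with $\hat\gamma_i^{\mathsf T}\gamma_i\ge0$.

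**THEOREM 2.2.** *Assume conditions 1 to 6 and $N=o(n^{1/2})$.*

(a) *Suppose that $a_n(\Lambda_n-\Lambda)\Rightarrow\Xi$ as in (i) or (ii), and that $\lambda_i$ is simple. Then*
$$a_n(\hat\lambda_i-\lambda_i)\Rightarrow\gamma_i^{\mathsf T}\Xi\gamma_i,\qquad a_n(\hat\gamma_i-\gamma_i)\Rightarrow\sum_{l\ne i}\frac{\gamma_l^{\mathsf T}\Xi\gamma_i}{\lambda_i-\lambda_l}\,\gamma_l .$$

(b) *Suppose that $\Lambda$ has rank $k<d$, and let $B=(\gamma_{k+1},\dots,\gamma_d)$. Then $nN^{-2}(\hat\lambda_{k+1},\dots,\hat\lambda_d)$ converges in law to the ordered eigenvalues of $B^{\mathsf T}TB$. In particular,*
$$\frac n{N^2}\sum_{i>k}\hat\lambda_i\Rightarrow\frac{\Psi(BB^{\mathsf T})^2}{2\chi_1^2}.$$

The constant in (b) is positive if $Q$ has a nonsingular covariance matrix. Part (b) holds even at bandwidths for which $\Lambda_n$ is asymptotically normal.

The last theorem dispenses with condition 6. It gives the order of the error, but not its limit law.

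**THEOREM 2.3.** *Under conditions 1 to 5, $\Lambda_n-\Lambda=n^{-1/2}H_n+n^{-1}A_n$, where $H_n\Rightarrow H$, $\operatorname{tr}A_n>0$ with probability tending to one, and*
$$\|A_n\|=O_p(N^{2/\alpha}n^\delta)\ \text{ for every }\delta>0,\qquad N^{2/\alpha}/\operatorname{tr}A_n=O_p(1).$$
*Hence $\sqrt n(\Lambda_n-\Lambda)\Rightarrow H$ if $N\le n^{\alpha/4-\delta}$ for some $\delta>0$, whereas $\sqrt n\operatorname{tr}(\Lambda_n-\Lambda)\to\infty$ in probability if $N/n^{\alpha/4}\to\infty$.*

**REMARK 2.1.** The conditions are as follows.

1. The density $f$ is bounded and positive on $\mathbb R$. Both $f$ and $R$ are four times continuously differentiable, and for some constants $C$ and $a$,
$$|f^{(j)}|/f+|R^{(j)}|\le C(1+|\log f|)^a,\qquad 0\le j\le4.$$
2. $G$ is regularly varying at zero with index $\rho\in(0,1]$.
3. The conditional laws $Q_y$ of $\varepsilon$ given $Y=y$ have uniformly bounded second moments. As $|y|\to\infty$, they converge weakly to a law $Q$ that is not a point mass.
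4. $K$ is continuous and symmetric, vanishes outside $[-1,1]$, and is a polynomial on $[-1,1]$. Also $K(0)>0$, $\int K=1$ and $\int u^2K=0$.
5. $n^{-1+\eta}\le h\le n^{-1/8-\eta}$ for some $\eta>0$.
6. $K(0)+3\min K>0$ and $\alpha_0>1$.

The first part of condition 6 says that at least four negative weights are needed to cancel $K(0)$. It implies $\alpha_0\ge2$ if $K''\neq0$ at every critical point where $K<0$. Condition 6 therefore holds for the fourth-order Epanechnikov and biweight kernels
$$\tfrac{15}{32}(1-u^2)(3-7u^2),\qquad \tfrac{105}{64}(1-u^2)^2(1-3u^2),$$
for which $\min K/K(0)$ equals $-4/21$ and $-32/243$, respectively. These kernels need at least six and eight negative weights. Cancellation is thus a rare event, and the results, which are asymptotic, need not be visible in moderate samples.

**REMARK 2.2.** Assume conditions 4 to 6.

(a) Let $(Z,Y)$ be nonsingular normal with $Y\sim N(0,1)$. Conditions 1 to 3 hold with $\rho=1$, and $N\sim\sqrt2/(h\sqrt{\log(nh)})$. Hence
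$$\sqrt n(\Lambda_n-\Lambda)\text{ has a normal limit}\iff nh^4\log^2n\to\infty,$$
$$\Lambda_n\text{ is consistent}\iff nh^2\log n\to\infty .$$
Here $\Psi(\Theta)$ is proportional to $E(e_0^{\mathsf T}\Theta e_0)^{1/2}$, so the kernel affects $T$ only through a scale factor.

(b) Let $Y$ have Student's law with $s$ degrees of freedom, let $R$ and its first four derivatives be bounded, and let $\varepsilon$ be nondegenerate, square integrable and independent of $Y$. Then $\rho=s/(s+1)$. For $h=n^{-c}$ with $1/8<c<1$, root $n$ asymptotic normality holds if and only if $c<(s-3)/(4s)$. Such a $c$ exists if and only if $s>6$.

**REMARK 2.3.** Let $K$ be the first kernel in Remark 2.1, and on $[-1,1]$ put
$$K_t(u)=K(u)-t(1-u^2)(1-14u^2+21u^4).$$
This kernel satisfies condition 4 for $0\le t<K(0)$. The continuous function $t\mapsto K_t(0)+\min K_t$ is positive at $t=0$ and negative at $t=K(0)$, so it vanishes in between. At such a $t$, one neighbor at an interior minimum cancels $K_t(0)$, and so $\alpha\le1/2$. By Theorem 2.3 and (3.1) below, the estimate with this kernel is never root $n$ consistent under conditions 1 to 5.

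**REMARK 2.4.** Three comparisons with Zhu and Fang (1996) may be useful.

First, their theorem does not cover the normal model with $\Lambda\neq0$. Their condition 5 forces $b\gg n^{-1/10}$, and their condition 6, which requires $\sqrt nE[|R(Y)|^2;f(Y)\le b]\to0$, then fails.

Second, their limiting covariance is that of $\frac12(ZR^{\mathsf T}+RZ^{\mathsf T})$, not that of $\xi$. The projection of the $U$-statistic in their (4.9) lacks a factor 2, and restoring it gives $\xi$. This is the known efficient influence function [Da Veiga, Loubes and Solís (2017)].

Third, the failure in Theorem 2.1 is due to cancellation and not to sparseness alone. If each denominator in (2.1) is replaced by its maximum with 1, then under conditions 1 to 5 the limit is $H$ whenever $N\le n^{1/2-\delta}$ for some $\delta>0$. This is shown in Step 1 of Section 4.

## 3. Some lemmas

Conditions 1 to 5 are in force from now on. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $O^*(x_n)$ for a quantity that is $O(n^\delta x_n)$ for every $\delta>0$, and define $O_p^*$ likewise. Put
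$$\mu(y)=nhf(y),\quad \mu_i=\mu(Y_i),\quad R_i=R(Y_i),\quad K_{ij}=K((Y_i-Y_j)/h),$$
$$D_i=\sum_jK_{ij},\qquad M_i=\sum_jK_{ij}(Z_j-R_i),\qquad \Delta_i=\hat R(Y_i)-R_i=M_i/D_i .$$
Almost surely no $D_i$ is zero. Define the regions
$$S_0=\{f\ge n^{-2/\rho},\ \mu<\log^2n\},\qquad S_1=\{\mu\ge\log^2n\},\qquad S_2=\{\mu\ge2\log^2n\}.$$
Let $\sum_0$ and $\sum_1$ denote sums over the $i$ with $Y_i\in S_0$ and $Y_i\in S_1$, respectively, and let
$$J_n=\textstyle\sum_0\Delta_i\Delta_i^{\mathsf T}.$$

Condition 2 gives $G(t)=t^{\rho+o(1)}$ as $t\to0$. Therefore $R(Y)$ has all moments, and with probability tending to one every $Y_i$ lies in $S_0\cup S_1$. Also $N=n^{1+o(1)}(nh)^{-\rho}$, so that for large $n$,
$$n^{1/8+\eta/2}\le N\le n^{1-\rho\eta/2}.\tag{3.1}$$
Since $G(t)\le C_\delta t^{\rho-\delta}$ for small $\delta>0$,
$$P(Y\notin S_2)=O^*(N/n),\qquad E\min\{1,1/\mu(Y)\}=\int_0^1P\{\mu(Y)<1/s\}\,ds=O^*(N/n).\tag{3.2}$$
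By condition 1, $|(\log f)'|$ is at most a power of $\log n$ as long as $|\log f|\le C\log n$. Hence, uniformly in $y\in S_0\cup S_1$, $|u|\le4$ and $0\le j\le4$,
$$\frac{f(y+hu)}{f(y)}=1+O^*(h),\qquad \frac{|f^{(j)}(y+hu)|}{f(y)}+|R^{(j)}(y+hu)|=O^*(1).\tag{3.3}$$

The first lemma handles the dense region by the projection method of Powell, Stock and Stoker (1989).

**LEMMA 3.1.** *With probability tending to one, $D_i\ge\mu_i/2$ for all $Y_i\in S_1$. Moreover,*
$$\textstyle\sum_1|\Delta_i|^2=O_p^*(N),\qquad \sum_1R_i\Delta_i^{\mathsf T}=\sum_{i=1}^nR_i\varepsilon_i^{\mathsf T}+o_p(\sqrt n)+O_p^*(N).$$

PROOF. Condition on $Y_i\in S_1$. Taylor's formula, (3.3) and condition 4 give
$$E(D_i|Y_i)=\mu_i+O(1)+O^*(\mu_ih^4),\qquad E(M_i|Y_i)=O^*(\mu_ih^4).$$
Both conditional variances are $O(\mu_i)$. Since $\mu_ih^8\le Cnh^9$ is polynomially small,
$$E\{|M_i|^2+(D_i-\mu_i)^2\mid Y_i\}\le C\mu_i .\tag{3.4}$$
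Bernstein's inequality gives $P(D_i<\mu_i/2\mid Y_i)\le e^{-c\log^2n}$, which proves the first assertion. On that event,
$$|\Delta_i|^2\le4|M_i|^2/\mu_i^2,\qquad |\Delta_i-M_i/\mu_i|\le2|M_i||D_i-\mu_i|/\mu_i^2 .$$
By (3.2) and (3.4), the sums of these bounds over $S_1$ are $O_p^*(N)$. So is $\sum_1|R_i||\varepsilon_i|/\mu_i$. Thus
$$\textstyle\sum_1R_i\Delta_i^{\mathsf T}=\sum_{i\ne j}w_{ij}+O_p^*(N),\qquad w_{ij}=1_{S_1}(Y_i)\,\mu_i^{-1}K_{ij}R_i(Z_j-R_i)^{\mathsf T}.$$

Apply the Hoeffding decomposition. The terms $E(w_{ij}|Z_i,Y_i)$ sum to $O^*(nh^4)=o(\sqrt n)$. The degenerate part has second moment at most $Cn^2E\|w_{12}\|^2=O^*(N)$. What remains is $\sum_j(\zeta_j-E\zeta_j)$, where
$$\zeta_j=\frac{n-1}n\int K(u)1_{S_1}(Y_j+hu)R(Y_j+hu)\{Z_j-R(Y_j+hu)\}^{\mathsf T}du .$$
If $Y_j\in S_2$, then $\|\zeta_j-R_j\varepsilon_j^{\mathsf T}\|\le O^*(h)(1+|\varepsilon_j|)$. In all cases $\|\zeta_j\|\le O^*(1)(1+|\varepsilon_j|)$, and $P(Y\notin S_2)$ is polynomially small. Hence $E\|\zeta_j-R_j\varepsilon_j^{\mathsf T}\|^2\to0$. Since $ER_j\varepsilon_j^{\mathsf T}=0$, the result follows. □

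In the next lemma, $U$ is uniform on $[-1,1]^m$ and $W_m=W_m(U)$. Call $\kappa$ *admissible* if $0<\kappa\le1$ and $\kappa<\alpha_0$.

**LEMMA 3.2.** (a) *There is $q<1$ such that, for each admissible $\kappa$,*
$$P(|W_m|\le s)\le Cq^ms^\kappa\qquad\text{for all }m\ge0,\ 0<s\le1.$$

(b) *For some $m$, $P(|W_m|\le s)\ge cs^\alpha$ for $0<s\le1$.*

(c) *Suppose $\alpha_0>1$. For fixed $m$ and $L$, the measure $NP\{(U,NW_m)\in\cdot\}$, restricted to $[-1,1]^m\times[-L,L]$, converges weakly to $\sigma_m(du)\,dt$. The mass of $\sigma_m$ is at most $Cq^m$, and is positive for some $m$.*

PROOF. (a) Restrict $U_1$ to a small neighborhood of a point $v$. Then $K(U_1)$ has a compactly supported subdensity bounded by $C|t-K(v)|^{1/r(v)-1}$. This subdensity lies in $L^{1/(1-\theta)}$ for $0\le\theta<1/r(v)$.

If $g_j\in L^{1/(1-\theta_j)}$ and $\sum\theta_j=\kappa\le1$, the inequalities of Young and Hölder give, for any interval $I$,
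$$\int_Ig_1*\dots*g_m\le|I|^\kappa\prod_j\|g_j\|_{1/(1-\theta_j)}.\tag{3.5}$$
At any zero $v$ of $W_m$ we can choose $\theta_j<1/r(v_j)$ with sum $\kappa$, by (2.2). Cover the zero set by finitely many relatively open boxes on which (3.5) applies. Outside them $|W_m|$ is bounded below. This proves (a) for each fixed $m$.

Now let $p$ be the degree of $K$, and let $m>p$. Taking $\theta_j=1/(p+1)$ shows that $\sum_{j\le p+1}K(U_j)$ has a bounded density. The event $|W_m|\le1$ forces $\sum_{j>p+1}K(U_j)\le C$. This has probability at most $Cq^m$ by Chernoff's bound, because $EK(U_1)=1/2$. Conditioning on the $U_j$ with $j>p+1$ gives $P(|W_m|\le s)\le Cq^ms$.

(b) If $\alpha_0\le1$, let $v$ attain the minimum in (2.2). Then $|W_m|\le s$ on the box $|u_j-v_j|\le cs^{1/r(v_j)}$, whose volume within the cube is at least $cs^{\alpha_0}$.

If $\alpha_0>1$, note that $K$ is Lipschitz, so the density of $K(U_1)$ is bounded below on the range of $K$. The density of $W_m$ is therefore bounded below near zero once $m|\min K|>K(0)$.

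(c) For continuous test functions with compact support in $\Omega_m\times[-L,L]$, the convergence follows by changing the variable $u_1$ to $W_m$. Now restrict one coordinate to lie within $\tau$ of $\pm1$ or of a critical point of $K$. By dominated convergence, the corresponding norm in (3.5), with $\kappa=1$, tends to zero as $\tau\to0$. So no mass escapes to the complement of $\Omega_m$. The statements about the mass follow from (a) and (b). □

For large $n$, $J_n$ depends only on the observations with $Y_i\notin S_2$. The total variation distance between the binomial$(n,\pi)$ and Poisson$(n\pi)$ laws is at most $\pi$ [Barbour and Hall (1984)], and $P(Y\notin S_2)\to0$. In studying the law of $J_n$ we may therefore take the sample to be a Poisson process with intensity $nf(y)\,dy\,Q_y(d\varepsilon)$. We do so in the next two lemmas.

Let $P_y$ be the law of this process with an extra observation at $y$. Expected sums over points or pairs of points are computed by Mecke's formula, that is, by adding the points and integrating against the intensity [Last and Penrose (2018), Chapter 4].

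Under $P_y$, let $y+hu_1,\dots,y+hu_m$ be the other responses within $h$ of $y$, and write $\mu=\mu(y)$. By (3.3), uniformly in $y\in S_0$, the law of $(m,u)$ is
$$(1+o(1))^{m+1}\pi_m(\mu)\,2^{-m}du,\qquad \pi_m(\mu)=e^{-2\mu}(2\mu)^m/m!.\tag{3.6}$$
For the extra observation, $D=W_m(u)$, $\Delta=M/D$, and
$$M=K(0)\varepsilon_0+\sum_{j=1}^mK(u_j)\varepsilon_j+O^*(mh),\tag{3.7}$$
where, given the positions, the errors are independent with laws $Q_y$ and $Q_{y+hu_j}$.

**LEMMA 3.3.** *Let $\kappa$ be admissible. Uniformly in $y\in S_0$, $0<s\le1$ and $A\ge1$,*
$$E_y[(1+m)^3;\,|D|\le s]\le Ce^{-c\mu}s^\kappa,\tag{3.8}$$
$$E_y\min\{1,|\Delta|^2/A^2\}\le Ce^{-c\mu}A^{-\kappa}+C(1+\mu)^2A^{-2}.\tag{3.9}$$
*If the expectation in (3.9) is restricted to $\{A|D|>L\}\cup\{m>L\}$, where $L\ge1$, the first term on the right may be multiplied by $C/L$.*

PROOF. By (3.6) and Lemma 3.2(a), the left side of (3.8) is at most
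$$Cs^\kappa\sum_mq_1^m\pi_m(\mu)=Cs^\kappa e^{-2(1-q_1)\mu}$$
for some $q_1<1$.

Given the positions, $E|M|^2\le C(1+m)^2$. The left side of (3.9) is therefore at most $CE_y[(1+m)^2\min\{1,(AD)^{-2}\}]$. The part with $|D|>1$ gives the second term. Split the rest into $A|D|\le1$ and the shells $2^{j-1}<A|D|\le2^j$, $j\geq1$. By (3.8), these contribute at most $Ce^{-c\mu}A^{-\kappa}\sum_{j\ge0}2^{j(\kappa-2)}$.

On $\{A|D|>L\}$ only the terms with $2^j>L$ remain. On $\{m>L\}$ use $(1+m)^2\le(1+m)^3/L$. □

Neighboring denominators share most of their observations. The next lemma shows that, nevertheless, they are not small together.

**LEMMA 3.4.** *Assume also condition 6, and fix $L$. The expected number of pairs $i\ne j$ such that $Y_i\in S_0$, $\mu_i\le L$, $Y_i$ has at most $L$ neighbors within $h$, and*
$$|Y_i-Y_j|\le3h,\qquad N|D_i|\le L,\qquad N|D_j|\le L,$$
*tends to zero.*

PROOF. The expected number of points with $\mu_i\le L$ is $O(N)$. Place such a point at $y$ and rescale by $h$. Then $D_i$ and $D_j$ are determined by the $m\le L$ inner positions $u_k\in[-1,1]$ and the $l$ outer positions $v_k$ with $1<|v_k|\le4$. The law of $(m,l,u,v)$ has density at most $C^{l+1}/l!$.

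By Lemma 3.2(a) with $\kappa=1$, the contribution of given $(m,l)$ is at most $(m+l)C^{l+1}/l!$, which is summable. So we may fix $m$, $l$ and $j$. Since $D_j$ is continuous in $(u,v)$, Lemma 3.2(c) bounds the upper limit of the contribution by a constant times the $\sigma_m(du)\,dv$ measure of $\{D_j=0\}$. We show that this measure is zero.

Suppose $j$ is the outer point $v_1$. As a function of $v_1$, $D_j$ is piecewise polynomial. Each piece either equals $K(0)$ or has the same degree as $K$, so $D_j$ has finitely many zeros.

Suppose $j$ is the inner point $u_1$. On the set where some $|v_k-u_1|<1$, $D_j$ is a nonconstant polynomial in $v_k$, and its zeros again form a null set. Off that set,
$$D_j=K(0)+K(u_1)+\sum_{k\in I}K(u_k-u_1),\qquad I=\{k\ge2:|u_k-u_1|<1\}.$$
Fix $I$ and regard the right side as a polynomial in $u$. By condition 6, $D_j=0$ requires $|I|\ge3$. Thus $m\ge4$, and we may assume $2,3\in I$.

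In $\Omega_m$, the surface $W_m=0$ is locally an analytic graph over $(u_1,\dots,u_{m-1})$. If the polynomial vanished on a set of positive $\sigma_m$ measure, it would vanish on an open piece of this surface. Differentiating along the tangent field $K'(u_3)\partial_2-K'(u_2)\partial_3$ would give
$$K'(u_3)K'(u_2-u_1)=K'(u_2)K'(u_3-u_1)$$
for $(u_1,u_2,u_3)$ in an open set, and hence as an identity between polynomials. Put $u_3=0$. Since $K'(0)=0$, we obtain $K'(u_2)K'(-u_1)\equiv0$, which is false. □

## 4. Proof of Theorem 2.1

The proof has four steps. The first does not use condition 6.

*Step 1. Reduction to $J_n$.* Expand $(R_i+\Delta_i)(R_i+\Delta_i)^{\mathsf T}$, and note that
$$\xi_i=R_iR_i^{\mathsf T}+R_i\varepsilon_i^{\mathsf T}+\varepsilon_iR_i^{\mathsf T}-\Lambda .$$
By (3.2) and (3.3), $\sum_0|R_i|^2=O_p^*(N)$. Lemma 3.1 and the Cauchy–Schwarz inequality therefore give
$$n(\Lambda_n-\Lambda)=\sum_{i=1}^n\xi_i+o_p(\sqrt n)+J_n+O_p^*(N)+O_p^*(\sqrt N)(\operatorname{tr}J_n)^{1/2}.\tag{4.1}$$

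If the denominators are replaced by $\max\{D_i,1\}$, the terms from $S_1$ are unchanged with probability tending to one. Those from $S_0$ sum to $O_p^*(N)$, because $E(|\sum_jK_{ij}Z_j|^2\mid Y_i)=O^*(1)$ there. So (4.1) holds without the terms involving $J_n$, which proves the last claim of Remark 2.4.

*Step 2. The mean number of large terms.* Work with the Poisson sample. Fix a positive semidefinite $\Theta$, and let $\varphi(z)=1-\exp(-z^{\mathsf T}\Theta z)$. Given the sample, mark each observation in $S_0$ independently with probability $\varphi(\Delta_i/N)$. Then
$$E\exp(-\operatorname{tr}\Theta J_n/N^2)=P(\text{no observation is marked}).\tag{4.2}$$
Call an observation *regular* if $1/L\le\mu_i\le L$, it has at most $L$ neighbors, and $N|D_i|\le L$.

Let $G_n$ be $n/N$ times the law of $\mu(Y)$. Condition 2 gives $G_n(0,x]\to x^\rho$. Potter's bound [Bingham, Goldie and Teugels (1987), Theorem 1.5.6] gives $G_n(0,x]\le Cx^2$ for $1\le x\le\log^2n$.

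We have $\varphi(z)\le C\min\{1,|z|^2\}$. By Lemma 3.3 with $\kappa=1$ and $A=N$, the expected number of marked observations that are not regular is at most
$$C\int_{(0,\log^2n)}\Big\{\frac1L+1(x\notin[1/L,L])\Big\}e^{-cx}\,G_n(dx)+O^*(1/N).\tag{4.3}$$
This tends to zero as $n\to\infty$ and then $L\to\infty$.

On $\{\mu(y)\le L\}$ we have $|y|\to\infty$ uniformly, because $f$ is positive and continuous. By (3.7) and condition 3,
$$E_y\{\varphi(M/t)\mid m,u\}\to E\varphi(V(u)/t),$$
uniformly in such $y\in S_0$, in $m\le L$, in $u$, and in $t$ bounded away from zero. The limit is bounded, and is continuous for $t\neq0$. By (3.6) and Lemma 3.2(c), the expected number of marked regular observations converges to
$$\Psi_L=\sum_{m\le L}\int_{1/L}^L\pi_m(x)\rho x^{\rho-1}dx\int\!\!\int_{-L}^LE\varphi(V(u)/t)\,dt\,\sigma_m(du).$$
Since
$$\int_0^\infty\pi_m(x)\rho x^{\rho-1}dx=\frac{\rho\,\Gamma(m+\rho)}{2^\rho m!},\qquad \int_{-\infty}^\infty(1-e^{-z/t^2})\,dt=2\sqrt{\pi z},$$
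$\Psi_L$ increases to $\Psi(\Theta)$ as $L\to\infty$.

The measure $\nu$ is finite and has a finite first moment, because $\sigma_m$ has mass at most $Cq^m$ and $E|V(u)|\le C(1+m)$. Thus $T$ is well defined. Also $\Psi(I)>0$, because some $\sigma_m$ is nonzero, $K(0)>0$, and $Q$ is not a point mass.

*Step 3. Convergence of $J_n/N^2$.* Let $I_j$ be the indicator that $[jh,(j+1)h)$ contains a marked regular observation, and let $p_j=EI_j$. Then $I_j$ is independent of $\{I_l:|l-j|\ge3\}$. For such indicators, Theorem 1 of Arratia, Goldstein and Gordon (1989) gives
$$\Big|P\Big(\sum_jI_j=0\Big)-e^{-\sum_jp_j}\Big|\le\sum_{|j-l|\le2}p_jp_l+\sum_{0<|j-l|\le2}EI_jI_l .$$

The last sum tends to zero by Lemma 3.4. The same lemma shows that $\sum_jp_j$ differs by $o(1)$ from the expected number of marked regular observations, so $\sum_jp_j\to\Psi_L$. By (3.8), $\max_jp_j=O(1/N)$, so the first sum on the right also tends to zero.

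Let $n\to\infty$ and then $L\to\infty$, and use (4.2) and (4.3). We obtain
$$E\exp(-\operatorname{tr}\Theta J_n/N^2)\to e^{-\Psi(\Theta)}$$
for every positive semidefinite $\Theta$. By (2.3) and the continuity theorem for Laplace transforms, $J_n/N^2\Rightarrow T$.

*Step 4. Independence.* Return to the sample of size $n$, and put
$$\xi_i'=1_{S_2}(Y_i)\{\xi_i-E(\xi\mid Y\in S_2)\}.$$
Both $\xi_i$ and $\xi_i'$ are centered, and $E\|\xi_i-\xi_i'\|^2\to0$. Hence $\sum\xi_i=\sum\xi_i'+o_p(\sqrt n)$.

Condition on the indices and values of the observations with $Y_i\notin S_2$. This fixes $J_n$. The other $n-o_p(n)$ observations are independent, with the law of $(Z,Y)$ given $Y\in S_2$. By Lindeberg's theorem, the conditional law of $n^{-1/2}\sum\xi_i'$ converges in probability to the law of $H$. Therefore
$$\Big(n^{-1/2}\sum\xi_i,\ J_n/N^2\Big)\Rightarrow(H,T),$$
with $H$ and $T$ independent.

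The last two terms of (4.1) are $O_p^*(N^{3/2})$, which is $o_p(N^2)$ by (3.1). This proves (2.4), and (i) and (ii) follow. For (iii), pass to subsequences along which $N^2/\sqrt n$ and $N^2/n$ converge in $[0,\infty]$. Then use the facts that $\operatorname{tr}T>0$ almost surely and that $\operatorname{tr}(H+\tau T)$ has infinite mean when $\tau>0$. □

## 5. Proof of Theorem 2.2

Put $E_n=\Lambda_n-\Lambda$, which tends to zero in probability. For a simple eigenvalue, perturbation theory [Kato (1976), Chapter II] gives
$$\hat\lambda_i-\lambda_i=\gamma_i^{\mathsf T}E_n\gamma_i+O_p(\|E_n\|^2),\qquad \hat\gamma_i-\gamma_i=\sum_{l\ne i}\frac{\gamma_l^{\mathsf T}E_n\gamma_i}{\lambda_i-\lambda_l}\gamma_l+O_p(\|E_n\|^2).$$
This proves (a).

The $d-k$ smallest eigenvalues of $\Lambda_n$ differ from those of $B^{\mathsf T}\Lambda_nB$ by $O_p(\|E_n\|^2)$; see also Eaton and Tyler (1991). By Theorem 2.1,
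$$\|E_n\|^2=O_p(n^{-1}+N^4/n^2)=o_p(N^2/n).$$
Since $B^{\mathsf T}R(Y)=0$ almost surely, Lemma 3.1 gives
$$nB^{\mathsf T}\Lambda_nB=\sum_{i=1}^nB^{\mathsf T}\Delta_i\Delta_i^{\mathsf T}B=B^{\mathsf T}J_nB+O_p^*(N).$$
Part (b) now follows from Step 3 and (2.3). □

## 6. Proof of Theorem 2.3

By (4.1) and (3.1), it suffices to prove
$$\operatorname{tr}J_n=O_p^*(N^{2/\alpha}),\qquad N^{2/\alpha}/\operatorname{tr}J_n=O_p(1).\tag{6.1}$$
Indeed, the second bound makes the last two terms of (4.1) $o_p(\operatorname{tr}J_n)$, and we take $A_n$ to be $J_n$ plus these terms. We again use the Poisson sample.

For the upper bound, fix $\delta>0$ and put $A=N^{1/\alpha}n^\delta$. By (3.2) and (3.9),
$$E\textstyle\sum_0\min\{1,|\Delta_i|^2/A^2\}=O^*(NA^{-\kappa}).$$
This tends to zero if $\kappa<\alpha$ is close enough to $\alpha$. Hence $\operatorname{tr}J_n<A^2$ with probability tending to one.

For the lower bound, take $m$ from Lemma 3.2(b). Since $Q$ is not a point mass, there is $c_0>0$ such that, for large $|y|$, every ball of radius $c_0/K(0)$ has $Q_y$ measure at most $1-c_0$. Conditioning on everything except the observation's own error then shows that $|M|\ge c_0$ has probability at least $c_0$.

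Fix $x>0$. Let $X$ be the number of observations with exactly $m$ neighbors and with
$$1<\mu_i\le2,\qquad |D_i|\le xN^{-1/\alpha},\qquad |M_i|\ge c_0 .$$
We have $nP\{1<\mu(Y)\le2\}\sim(2^\rho-1)N$. By (3.6) and Lemma 3.2(b), $EX\ge cx^\alpha$ for large $n$, with $c$ independent of $x$.

An interval of length $h$ contains at most $m+1$ counted observations. Observations more than $2h$ apart have disjoint windows. Mecke's formula therefore gives
$$EX^2\le4(m+1)EX+(EX)^2,$$
and Chebyshev's inequality gives $P(X=0)\le Cx^{-\alpha}$ for large $n$. If $X\ge1$, then $\operatorname{tr}J_n\ge c_0^2x^{-2}N^{2/\alpha}$. Letting $x\to\infty$ completes the proof of (6.1). □
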